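\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A necessary and sufficient condition for the strong convergence of an inertial Tikhonov regularized system governed by a maximally comonotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inertial Tikhonov regularized system proposed by Tan, Hu and Fang for maximally comonotone inclusions in Hilbert spaces. Its viscous and Newton-like damping coefficients are $\delta\sqrt{\epsilon(t)}$ and $1/(\gamma\sqrt{\epsilon(t)})$, where $\epsilon(t)$ is the Tikhonov parameter. Whenever $\epsilon^{-1/2}$ is eventually convex or concave, we give a necessary and sufficient condition on $(\gamma,\delta,\epsilon)$ for all trajectories, for all operators, to converge strongly to the minimum norm zero. For $\epsilon(t)=ct^{-q}$ with $0<q<2$, the condition is $\delta\ge\gamma-1/\gamma$, and below this threshold a trajectory can be unbounded even in the plane. The earlier result required $q<1$ and confined $\delta$ to a bounded interval to the right of $\gamma$. We also improve the known convergence rates and show by examples that the new exponents are optimal.
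\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are concerned with the problem
\begin{equation}\label{prob}
0\in\A(x),
\end{equation}
where $\A:\HH\to2^{\HH}$ is maximally $\rho$-comonotone and $\zer\A:=\A^{-1}(0)$ is nonempty. For $\rho=0$ this covers monotone inclusions, and hence the minimization of a convex function $f$. For $\rho<0$ the operator need not be monotone. The aim is to reach the solution $x^*$ of least norm as the strong limit of a trajectory.

For convex minimization, Attouch and Czarnecki \cite{AC} achieved this by adding a slowly vanishing Tikhonov term $\epsilon(t)x(t)$ to the heavy ball system. Attouch and L\'aszl\'o \cite{AL} tied the damping to the Tikhonov parameter, as in
\begin{equation}\label{trigs}
\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
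\end{equation}
Attouch et al.\ \cite{ABCR} proved strong convergence of the whole trajectory of \eqref{trigs} for $\epsilon(t)=t^{-q}$, $0<q<2$. Li et al.\ \cite{LHX} recently treated $\epsilon(t)=c/t^2$ with $\delta\sqrt c>3$.

For monotone operators, the first order flow $-\dot x\in\A x+\epsilon(t)x$ was analysed by Cominetti et al.\ \cite{CPS}. Bo\c t and Nguyen \cite{BN} obtained rates for it in the continuous single-valued case and transferred them to a special second order system. Strong convergence for second order systems with a Newton-like correction was established by Bo\c t et al.\ \cite{BCL}, Csetnek and L\'aszl\'o \cite{CL} and Zhang et al.\ \cite{ZZZ}. For the operator $F$ of a saddle point problem, Li and Xiao \cite{LX} proved strong convergence, with velocity and residual estimates, for
\begin{equation}\label{lx}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta t\frac{d}{dt}F(x(t))+F(x(t))+\frac{c_0}{t^2}x(t)=0
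\end{equation}
under suitable conditions on the constants. For comonotone inclusions without a Tikhonov term, Tang and Dong \cite{TD} obtained fast rates and weak convergence.

The present paper deals with the system
\begin{equation}\label{DS}
\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\frac{1}{\gamma\sqrt{\epsilon(t)}}\frac{d}{dt}\big(\A_\eta x(t)+\epsilon(t)x(t)\big)+\A_\eta x(t)+\epsilon(t)x(t)=0
\end{equation}
of Tan, Hu and Fang \cite{THF}, in which $\A_\eta$ is the Yosida regularization of $\A$. Their main result \cite[Theorem 4.3]{THF} gives $x(t)\to x^*$ when
\begin{equation}\label{old}
\gamma<\delta<\gamma+\frac{2\gamma}{\gamma^2+2},\qquad
\frac{\ddot\epsilon}{\sqrt\epsilon}\le-\frac{\delta-\gamma}{4}\dot\epsilon,\qquad
\epsilon^{-2-1/\gamma^2}\dot\epsilon\to0,\qquad
\int^{+\infty}\!\sqrt\epsilon\,dt=+\infty .
\end{equation}
They also derive rates for $\epsilon(t)=t^{-q}$, $0<q<1$, in the same range of $\delta$.

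We replace \eqref{old} by an exact condition. Put
\begin{equation}\label{notation}
\kappa=\delta-\gamma+\frac1\gamma,\qquad
\tau(t)=\int_{t_0}^t\sqrt{\epsilon(s)}\,ds,\qquad
\theta(t)=\frac{d}{dt}\frac{1}{\sqrt{\epsilon(t)}} .
\end{equation}
Suppose that $\theta$ is eventually monotone, which is the case whenever $\epsilon$ is a logarithmico-exponential function in the sense of Hardy \cite{Hardy}. Theorem \ref{main} states that all trajectories converge strongly to $x^*$, for all $\A$, \emph{if and only if}
\begin{equation}\label{crit}
\lim_{t\to+\infty}\epsilon(t)e^{\gamma\tau(t)}=+\infty
\qquad\text{and}\qquad
\lim_{t\to+\infty}\epsilon(t)e^{-2\kappa\tau(t)}=0 .
\end{equation}
The assumptions \eqref{old} imply $\theta\to0$. In that regime, with no monotonicity of $\theta$ and no second derivative of $\epsilon$, we show that $\kappa>0$ is sufficient (Theorem \ref{fast}) and that $\kappa\ge0$ is necessary (Example \ref{plane}). In particular, Theorem \ref{fast} contains the main result of \cite{THF}. For the single choice $\epsilon(t)=c/t^2$, the system \eqref{DS} has the form \eqref{lx}, and there our convergence statements overlap with \cite{LX}.

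Section \ref{S2} collects the tools. Section \ref{S3} recalls well-posedness and changes the time variable. The convergence theorems are proved in Section \ref{S4}, and Section \ref{S5} specializes them and derives rates. Section \ref{S6} contains the examples behind the necessity and optimality statements.

\section{Preliminaries}\label{S2}

Following \cite{BMW}, an operator $\A$ is \emph{$\rho$-comonotone} if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in\A x$ and $v\in\A y$. It is \emph{maximally} $\rho$-comonotone if it has no proper extension with this property, that is, if $\A^{-1}-\rho\,Id$ is maximally monotone. A single-valued $\sigma$-comonotone map with $\sigma>0$ is called \emph{$\sigma$-cocoercive}; it is monotone and $\sigma^{-1}$-Lipschitz. For $\eta>0$ we write $\A_\eta=\eta^{-1}(Id-(Id+\eta\A)^{-1})$.

\begin{proposition}[see \cite{BMW}]\label{yos}
Let $\eta>\max\{-\rho,0\}$ and $\sigma=\rho+\eta$. The correspondence $\A\mapsto\A_\eta$ maps the maximally $\rho$-comonotone operators onto the $\sigma$-cocoercive maps $\HH\to\HH$, and $\zer\A_\eta=\zer\A$.
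\end{proposition}

\begin{proof}
We have $u\in\A_\eta x$ if and only if $u\in\A(x-\eta u)$. Hence the zeros agree, and $\A_\eta=(M+\sigma Id)^{-1}$ with $M=\A^{-1}-\rho\,Id$. An arbitrary operator $M$ is monotone exactly when $(M+\sigma Id)^{-1}$ is single-valued and $\sigma$-cocoercive on its domain. By Minty's theorem, $M$ is then maximal exactly when this domain is $\HH$.
\end{proof}

From now on $B=\A_\eta$ and $\sigma=\rho+\eta$. By Proposition \ref{yos}, an example is specified by giving a $\sigma$-cocoercive map $B$.

For $r>0$ let $x_r$ be the unique zero of $B+r\,Id$. It is classical that $\|x_r\|\le\|x^*\|$ and that $x_r\to x^*$ as $r\downarrow0$; see \cite[Theorem 23.44]{BC}. We shall use the identity
\begin{equation}\label{id}
\langle ru-sv,u-v\rangle=\frac{r+s}{2}\|u-v\|^2+\frac{r-s}{2}\big(\|u\|^2-\|v\|^2\big)\qquad(r,s\in\R,\ u,v\in\HH).
\end{equation}

\begin{lemma}\label{path}
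The function $r\mapsto\|x_r\|$ is nonincreasing, and for $r,s>0$,
\[
\|x_r-x_s\|^2\le\frac{|r-s|}{r+s}\,\big|\|x_r\|^2-\|x_s\|^2\big|,\qquad
\|x_r-x_s\|\le\frac{2|r-s|}{r+s}\|x^*\| .
\]
\end{lemma}

\begin{proof}
Monotonicity of $B$ gives $\langle rx_r-sx_s,x_r-x_s\rangle\le0$, so the first two assertions follow from \eqref{id}. For the last, use $\big|\|x_r\|^2-\|x_s\|^2\big|\le2\|x^*\|\|x_r-x_s\|$.
\end{proof}

\begin{lemma}\label{gron}
Let $a,e_1,e_2\ge0$ be measurable on $[T,+\infty)$, with $a$ and $e_1$ bounded, $\int_T^\infty a=+\infty$, $e_1\to0$ and $e_2$ integrable. If $U$ is locally absolutely continuous and $U'\le-aU+ae_1+e_2(1+|U|)$ almost everywhere, then $\limsup U\le0$ at $+\infty$.
\end{lemma}

\begin{proof}
The positive part $U^+$ satisfies the same inequality. Hence $V(s)=U^+(s)\exp(-\int_T^se_2)$ satisfies $V'\le-aV+ae_1+e_2$, and
\[
V(s)\le V(S)e^{-\int_S^sa}+\sup_{[S,\infty)}e_1+\int_S^\infty e_2\qquad(s\ge S\ge T).
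\]
Let $s\to+\infty$ and then $S\to+\infty$.
\end{proof}

\begin{lemma}[Phragm\'en--Lindel\"of; {\cite[Theorem 6.2.4]{Boas}}]\label{PL}
Let $\Psi$ be holomorphic near the half-plane $\re z\ge-a$ and satisfy $|\Psi(z)|\le Ce^{C|z|}$ in it. If $\Psi$ is bounded on the line $\re z=-a$ and grows at most polynomially on the positive real axis, then $\Psi$ is bounded in the half-plane.
\end{lemma}

\section{Existence and uniqueness of solutions}\label{S3}

Our standing assumptions are
\[
(H)\quad
\begin{cases}
\A\text{ is maximally $\rho$-comonotone and }\zer\A\ne\emptyset;\\
\rho\in\R,\quad\eta>\max\{-\rho,0\},\quad\gamma>0,\quad\delta>0;\\
\epsilon:[t_0,+\infty)\to(0,+\infty)\text{ is of class }\mathcal C^1\text{, nonincreasing, and tends to }0.
\end{cases}
\]
Along with \eqref{notation} we use the abbreviations
\[
k=\frac1\gamma,\qquad b=\gamma-2\theta,\qquad m=\kappa+\theta,\qquad n=m-k=\delta-\gamma+\theta .
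\]
Note that $\theta\ge0$. When $\theta$ has a finite limit $\ell$, the limits of $b,m,n$ are written $\bar b,\bar m,\bar n$. The letters $C$ and $\mu$ stand for positive constants that do not depend on time and may change from line to line.

\begin{definition}
A \emph{trajectory} is a function $x:[t_0,+\infty)\to\HH$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere.
\end{definition}

The next result is essentially \cite[Theorem 3.2]{THF}. We repeat the argument because $(H)$ is slightly weaker than the assumptions made there.

\begin{theorem}\label{exist}
Assume $(H)$. For any $t_1\ge t_0$, exactly one trajectory has prescribed values $x(t_1)$ and $\dot x(t_1)$.
\end{theorem}

\begin{proof}
With $G=Bx+\epsilon x$ and $Y=\dot x+k\epsilon^{-1/2}G$, the system \eqref{DS} is equivalent to
\begin{equation}\label{first}
\dot x=Y-k\epsilon^{-1/2}G,\qquad \dot Y=-\delta\sqrt\epsilon\,Y+knG .
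\end{equation}
The right-hand side is continuous, and it is globally Lipschitz in $(x,Y)$, uniformly on compact time intervals. So \eqref{first} has a unique $\mathcal C^1$ solution on $[t_0,+\infty)$ with given data at $t_1$. The first equation shows that $\dot x$ is locally Lipschitz.
\end{proof}

If $\theta$ is bounded, then $\epsilon^{-1/2}=O(t)$ and so $\tau(t)\to+\infty$. In that case we regard all quantities as functions of $\tau\in[0,+\infty)$. A prime denotes $d/d\tau=\epsilon^{-1/2}d/dt$, and integrability refers to $d\tau$. In particular,
\[
\epsilon'=-2\theta\epsilon,\qquad\int_0^\infty\theta\,d\tau=+\infty .
\]

\begin{lemma}\label{resc}
Assume $(H)$ and let $\theta$ be bounded. With $W=x+Bx/\epsilon$, the system \eqref{DS} is equivalent to
\begin{equation}\label{S}
x'=w-kW,\qquad w'=-bw-nx' .
\end{equation}
Almost everywhere along a trajectory,
\begin{equation}\label{V}
\tfrac12\big(\|x'\|^2\big)'\le-(\kappa-\theta)\|x'\|^2+\langle2k\theta x-\gamma w,x'\rangle .
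\end{equation}
Moreover, $N=\|x_\epsilon\|^2$ is nondecreasing and bounded, and almost everywhere
\begin{equation}\label{speed}
\|x_\epsilon'\|\le2\theta\|x^*\|,\qquad\|x_\epsilon'\|^2\le\theta N' .
\end{equation}
In particular, $N'$ and $\|x_\epsilon'\|^2$ are integrable.
\end{lemma}

\begin{proof}
Put $w=Y/\sqrt\epsilon$ in \eqref{first}. This gives $x'=w-kW$ and $w'=(\theta-\delta)w+n(w-x')$, which is \eqref{S}. Next, $W'=x'+(Bx)'/\epsilon+2\theta(W-x)$, so that
\[
x''=w'-kW'=-(\kappa-\theta)x'-\gamma w+2k\theta x-k(Bx)'/\epsilon .
\]
Monotonicity of $B$ gives $\langle(Bx)',x'\rangle\ge0$, and \eqref{V} follows. The remaining assertions follow from Lemma \ref{path} by taking difference quotients.
\end{proof}

Eliminating $w$ from \eqref{S} gives a further equivalent form:
\begin{equation}\label{second}
x''+(m+b)x'+kbx+v'+bv=0,\qquad v=kBx/\epsilon .
\end{equation}

\section{Convergence analysis}\label{S4}

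As in \cite{ABCR,THF}, we compare the trajectory with the curve $x_\epsilon$. Our energy is a sum of two squares and does not control the velocity. This lets it work in ranges where $x'$ may be unbounded.

\begin{lemma}\label{energy}
Let $\hat b\ge0$ and $\hat m\in[0,M]$ be real functions and let $y,p$ be $\HH$-valued functions, all locally absolutely continuous. Suppose that
\begin{equation}\label{yp}
y'=p-\hat my-u,\qquad p'=-\hat bp+\hat b(\hat m-k)y+g .
\end{equation}
Then $E=\frac12\hat b(\hat m+k)\|y\|^2+\frac12\|p\|^2$ satisfies, with $\mu$ depending only on $k$ and $M$,
\[
E'\le-\mu\hat b\big(\hat m\|y\|^2+\|p\|^2\big)-\hat b(\hat m+k)\langle u,y\rangle+\langle g,p\rangle+\tfrac12\big(\hat b(\hat m+k)\big)'\|y\|^2 .
\]
\end{lemma}

\begin{proof}
Differentiation gives the last three terms together with
\[
-\hat b\big(\hat m(\hat m+k)\|y\|^2-2\hat m\langle y,p\rangle+\|p\|^2\big)
=-\hat b\big(\|p-\hat my\|^2+k\hat m\|y\|^2\big).
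\]
It remains to note that $\|p\|^2\le2\|p-\hat my\|^2+2M\hat m\|y\|^2$.
\end{proof}

For $y=x-x_\epsilon$ we have $W-y=(Bx-Bx_\epsilon)/\epsilon$, and hence
\begin{equation}\label{mono}
\langle W-y,y\rangle\ge0 .
\end{equation}

\begin{theorem}\label{fast}
Assume $(H)$ and $\theta(t)\to\ell<\min\{\gamma/2,\kappa\}$. Then every trajectory satisfies
\[
x(t)\to x^*,\qquad\frac{\dot x(t)}{\sqrt{\epsilon(t)}}\to0,\qquad\frac{\A_\eta x(t)}{\epsilon(t)}\to-x^*
\]
strongly as $t\to+\infty$. Moreover, for some $C,\mu>0$ and all $t\ge t_0$,
\begin{equation}\label{quant}
\|x-x_\epsilon\|^2+\frac{\|\dot x\|^2}{\epsilon}+\frac{\|\A_\eta x+\epsilon x\|^2}{\epsilon^2}
\le Ce^{-\mu\tau(t)}\Big(1+\int_{t_0}^te^{\mu\tau(s)}\theta^2(s)\sqrt{\epsilon(s)}\,ds\Big).
\end{equation}
\end{theorem}

\begin{proof}
Both $\bar b$ and $\bar m$ are positive. Let $y=x-x_\epsilon$ and $p=w+\bar ny$. By \eqref{S}, the equations \eqref{yp} hold with $\hat b=\bar b$, $\hat m=\bar m$ and
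\[
u=k(W-y)+x_\epsilon',\qquad g=(\theta-\ell)(2w-x')-\bar nx_\epsilon' .
\]
The energy $E$ is comparable to $\|y\|^2+\|w\|^2$. Lemma \ref{energy}, \eqref{mono} and Young's inequality give, for large $\tau$,
\begin{equation}\label{E1}
E'\le-\mu E+C\|x_\epsilon'\|^2+C(\theta-\ell)^2\|x'\|^2 .
\end{equation}
So far we have used only $\theta\to\ell$ and $\bar b,\bar m>0$.

Since $\kappa>\ell$ and $\|x\|\le\|x^*\|+\|y\|$, it follows from \eqref{V} that, for large $\tau$,
\[
\big(\|x'\|^2\big)'\le-(\kappa-\ell)\|x'\|^2+C(E+\theta^2).
\]
Let $F=E+\nu\|x'\|^2$ with $\nu>0$ small. The last two inequalities and \eqref{speed} yield $F'\le-\mu F+C\theta^2$ for large $\tau$. As $kW=w-x'$, integration proves \eqref{quant}. It also shows that $x'$ is bounded.

Lemma \ref{gron} now applies to \eqref{E1} and gives $E\to0$. Thus $x\to x^*$ and $w\to0$. Put $U=\frac12\|x'\|^2-k\ell(\|x\|^2-\|x^*\|^2)$. By \eqref{V},
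\[
U'\le-(\kappa-\theta)\|x'\|^2+\langle2k(\theta-\ell)x-\gamma w,x'\rangle=-2(\kappa-\ell)U+o(1).
\]
Hence $\limsup U\le0$, and so $x'\to0$. Therefore $W\to0$ and $Bx/\epsilon=W-x\to-x^*$.
\end{proof}

\begin{remark}
Under \eqref{old} one has $\ell=0$ and $\kappa>1/\gamma$, so Theorem \ref{fast} applies. The upper bound on $\delta$ and the condition on $\ddot\epsilon$ can therefore be dropped. The lower bound on $\delta$ becomes $\delta>\gamma-1/\gamma$, which is no restriction if $\gamma\le1$. The limit condition in \eqref{old} is weakened to $\epsilon^{-3/2}\dot\epsilon\to0$.
\end{remark}

\begin{definition}
Fix $\rho$ and $\eta$ as in $(H)$. The triple $(\gamma,\delta,\epsilon)$ has the \emph{selection property} if, for every real Hilbert space and every maximally $\rho$-comonotone operator on it with a zero, all trajectories of \eqref{DS} converge strongly to $x^*$.
\end{definition}

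\begin{theorem}\label{main}
Let $\rho,\eta,\gamma,\delta,\epsilon$ be as in $(H)$. Suppose that $\epsilon$ is of class $\mathcal C^2$ and that $\epsilon^{-1/2}$ is convex or concave on some half-line $[t_1,+\infty)$. Then $(\gamma,\delta,\epsilon)$ has the selection property if and only if \eqref{crit} holds.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{logs}
\frac{d}{dt}\log\big(\epsilon e^{\gamma\tau}\big)=b\sqrt\epsilon,\qquad
\frac{d}{dt}\log\big(\epsilon e^{-2\kappa\tau}\big)=-2m\sqrt\epsilon .
\end{equation}
Since $\theta$ is eventually monotone, each of $b$ and $m$ is eventually positive or eventually nonpositive. If $b$ is eventually positive, then $\theta$ is bounded, it has a limit $\ell\le\gamma/2$, and $\theta'$ is integrable. By \eqref{logs}, condition \eqref{crit} then means
\begin{equation}\label{crit2}
\int_0^\infty b\,d\tau=+\infty,\qquad\int_0^\infty m\,d\tau=+\infty .
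\end{equation}

\emph{Sufficiency.} Assume \eqref{crit}. By \eqref{logs}, $b$ and $m$ are eventually positive, so \eqref{crit2} holds. All differential inequalities below are for large $\tau$. We distinguish three cases.

\medskip
\emph{Case 1: $\bar m>0$.} Here $\bar b$ may vanish. Let $y=x-x_\epsilon$ and $p=w+n(x-x^*)$. Then \eqref{yp} holds with $\hat b=b$, $\hat m=m$ and
\[
u=k(W-y)+x_\epsilon'+n(x_\epsilon-x^*),\qquad g=bn(x_\epsilon-x^*)+\theta'(x-x^*).
\]
The function $e=\|x_\epsilon'\|^2+\|x_\epsilon-x^*\|^2$ is bounded. Its first term is integrable and its second tends to zero. The equation for $y$, Lemma \ref{energy} and \eqref{mono} give
\begin{align}
\big(\|y\|^2\big)'&\le-\bar m\|y\|^2+C\big(\|p\|^2+e\big),\label{c1}\\
E'&\le-\mu bE+Cbe+C|\theta'|\big(1+\|y\|^2+\|p\|^2\big).\label{c2}
\end{align}
Take $T$ large and $T_1>T$, and put $S=\max_{[T,T_1]}\|p\|^2$. By \eqref{c1}, $\|y\|^2\le\|y(T)\|^2+C(1+S)$ on $[T,T_1]$. Integration of \eqref{c2} then yields
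\[
\frac S2\le\max_{[T,T_1]}E\le E(T)+C+C\big(1+\|y(T)\|^2+S\big)\int_T^\infty|\theta'| ,
\]
with $C$ independent of $T$ and $T_1$. Fix $T$ so that $C\int_T^\infty|\theta'|\le1/4$. Then $S$ is bounded independently of $T_1$, so $p$ and $y$ are bounded. Lemma \ref{gron} with $a=\mu b$, applied to \eqref{c2}, gives $p\to0$. Applied to \eqref{c1}, it gives $y\to0$. Thus $x\to x^*$.

\medskip
In the other two cases $\bar m=0$. Then $\theta-\ell=m>0$ eventually, so $\bar b>b>0$. Consequently the energy of Lemma \ref{energy} with $\hat b=b$ and $\hat m=m$ is comparable to $\|y\|^2+\|p\|^2$.

\medskip
\emph{Case 2: $\bar m=0$ and $\ell=0$.} Now $m=\theta$. For $y=x-x_\epsilon$ and $p=w+ny$, the equations \eqref{yp} hold with $u=k(W-y)+x_\epsilon'$ and $g=\theta'y-nx_\epsilon'$. Using \eqref{mono} and the second bound in \eqref{speed}, we get
\[
E'\le-\mu\theta E+C\sqrt{E\theta N'}+C|\theta'|E\le-\frac\mu2\theta E+CN'+C|\theta'|E .
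\]
Lemma \ref{gron} gives $E\to0$, and so $x\to x^*$.

\medskip
\emph{Case 3: $\bar m=0$ and $\ell>0$.} The damping $m$ may now be too weak to absorb $x_\epsilon'$ in the equation for $y$. We smooth the curve $x_\epsilon$, which allows us to move this error to the equation for $p$.

For a smooth function $\psi$ supported in $[1/2,3/2]$, put
\[
[\psi]=\int\psi(s)x_{s\epsilon}\,ds=\int\frac1\epsilon\psi\Big(\frac r\epsilon\Big)x_r\,dr,\qquad L\psi=\frac{d}{ds}(s\psi).
\]
The second expression for $[\psi]$ shows that $[\psi]'=2\theta[L\psi]$. Let $D=\|x_{\epsilon/2}\|^2-\|x_{3\epsilon/2}\|^2\ge0$. This function is bounded. It is also integrable, because $\ell>0$ and
\[
\int_0^\infty2\theta D\,d\tau=\int_0^{\epsilon(t_0)}\big(\|x_{r/2}\|^2-\|x_{3r/2}\|^2\big)\frac{dr}{r}\le\|x^*\|^2\log3 .
\]
By Lemma \ref{path}, $\|x_{s\epsilon}-x_\epsilon\|^2\le D$ for $s\in[1/2,3/2]$. Hence $\|[\psi]\|\le\|\psi\|_{L^1}\sqrt D$ whenever $\int\psi=0$.

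Choose a smooth probability density $\chi$ with mean $1$, supported in $[1/2,3/2]$, and set
\[
X=[\chi],\qquad Z=[s\chi],\qquad h=k(Z-X)-X'=k[(s-1)\chi]-2\theta[L\chi].
\]
Then $X\to x^*$. Since $(s-1)\chi$ and all functions $L\psi$ have integral zero,
\begin{equation}\label{hb}
\|X'\|+\|h\|\le C\sqrt D,\qquad\|h'\|\le C\big(\sqrt D+|\theta'|\big).
\end{equation}
Monotonicity of $B$ gives $\langle Bx/\epsilon+sx_{s\epsilon},x-x_{s\epsilon}\rangle\ge0$. Integrating against $\chi$ and using \eqref{id}, we obtain
\begin{align}
\langle Bx/\epsilon+Z,x-X\rangle&\ge\int\chi(s)s\|x_{s\epsilon}\|^2ds-\langle Z,X\rangle\notag\\
&=\frac12\iint\chi(r)\chi(s)\langle rx_{r\epsilon}-sx_{s\epsilon},x_{r\epsilon}-x_{s\epsilon}\rangle\,dr\,ds\ge-\frac D4 .\label{almost}
\end{align}
Now let $y=x-X$ and $p=w+ny+h$. By \eqref{S}, the equations \eqref{yp} hold with
\[
u=k(Bx/\epsilon+Z),\qquad g=bh+h'-nX'+\theta'y .
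\]
Lemma \ref{energy}, \eqref{hb} and \eqref{almost} give
\[
E'\le-\mu\big(m\|y\|^2+\|p\|^2\big)+CD+C\sqrt D\,\|p\|+C|\theta'|(1+E).
\]
By Young's inequality, and with new constants, $E'\le-\mu mE+C(D+|\theta'|)(1+E)$. Lemma \ref{gron} and \eqref{crit2} yield $E\to0$, so $x\to x^*$.

\medskip
\emph{Necessity.} Assume the selection property. For $\HH=\R$ and $B=0$ we have $x^*=0$, and \eqref{DS} reads $\ddot x+(\delta+k)\sqrt\epsilon\,\dot x+kb\epsilon x=0$. Suppose that $b\le0$ on $[t_2,+\infty)$, and take $x(t_2)=1$, $\dot x(t_2)=0$. The function $e^{(\delta+k)\tau}\dot x$ is nondecreasing as long as $x>0$. So $x\ge1$ on $[t_2,+\infty)$, a contradiction. Thus $b$ is eventually positive, and it remains to prove \eqref{crit2}.

If the second condition in \eqref{crit2} fails, then $m^+$ is integrable. When $\ell=0$ this forces $\kappa<0$, since $\int_0^\infty\theta\,d\tau=+\infty$, and Example \ref{plane} contradicts the selection property. When $\ell>0$, Example \ref{helix} does. So the second condition holds, and $m$ is eventually positive.

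Suppose finally that $b$ is integrable. Then $\ell=\gamma/2>\theta$ eventually, so $\bar m>m>0$. Take $\HH=\R$ and $B=0$ again. Choose $T$ so that $b>0$ and $m+b\ge\bar m/2$ on $[T,+\infty)$, and $8k\int_T^\infty b\le\bar m$. By \eqref{second}, the solution with $x(T)=1$ and $x'(T)=0$ satisfies
\[
|x'(\tau)|\le k\int_T^\tau e^{-\bar m(\tau-s)/2}b(s)|x(s)|\,ds .
\]
Hence $|x(\tau)-1|\le\frac14\max_{[T,\tau]}|x|$ for all $\tau\ge T$. This gives $|x|\le4/3$ and then $x\ge2/3$, a contradiction.
\end{proof}

\section{Particular cases}\label{S5}

In this section $c>0$ and $t_0>0$. We first evaluate the criterion.

\begin{theorem}\label{powers}
Let $\rho,\eta,\gamma,\delta$ be as in $(H)$.
\begin{itemize}
\item[(i)] For $\epsilon(t)=ct^{-q}$ with $q>0$, the selection property holds if and only if either $q<2$ and $\delta\ge\gamma-1/\gamma$, or $q=2$, $\gamma\sqrt c>2$ and $\kappa\sqrt c>-1$.
\item[(ii)] Let $\epsilon(t)=ct^{-2}\big(1+a(\log t)^{-r}\big)^2$ with $a\in\R$, $r>0$ and $t_0$ large. If $\gamma\sqrt c=2$ and $\kappa\sqrt c>-1$, the selection property holds if and only if $a>0$ and $r\le1$. If $\gamma\sqrt c>2$ and $\kappa\sqrt c=-1$, it holds if and only if $a<0$ and $r\le1$.
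\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} applies to all these functions. In (i), $\tau(t)$ has order $t^{1-q/2}$ if $q<2$, equals $\sqrt c\log(t/t_0)$ if $q=2$, and is bounded if $q>2$. In (ii),
\[
\tau(t)=\sqrt c\log\frac{t}{t_0}+a\sqrt c\int_{t_0}^t\frac{ds}{s(\log s)^r} .
\]
Substitute these expressions into \eqref{crit}.
\end{proof}

\begin{theorem}\label{rates}
Assume $(H)$ with $\epsilon(t)=ct^{-q}$, and let $x$ be a trajectory.
\begin{itemize}
\item[(i)] If $0<q<2$ and $\delta>\gamma-1/\gamma$, then $t^q\A_\eta x(t)\to-cx^*$ and
\[
\|x(t)-x_{\epsilon(t)}\|=O\big(t^{\frac q2-1}\big),\quad
\|\dot x(t)\|=O\big(t^{-1}\big),\quad
\|\A_\eta x(t)+\epsilon(t)x(t)\|=O\big(t^{-\frac q2-1}\big).
\]
\item[(ii)] Let $q=2$, $\gamma\sqrt c>2$ and $\beta:=(1+\kappa\sqrt c)/2>0$. If $\beta>1$, then $t^2\A_\eta x(t)\to-cx^*$ and $t\dot x(t)\to0$. If $\beta\le1$, then
\[
\|\A_\eta x(t)\|=O\big(t^{-1-\beta}\big),\qquad\|\dot x(t)\|=O\big(t^{-\beta}\big).
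\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Theorem \ref{fast} applies with $\ell=0$. Since $\theta\asymp t^{q/2-1}\asymp(1+\tau)^{-1}$, the right-hand side of \eqref{quant} is $O(\theta^2)$. This gives the three estimates.

(ii) Now $\theta\equiv\ell=c^{-1/2}$ and $e^{\ell\tau}=t/t_0$. The coefficients $b>0$, $m=2\ell\beta$ and $n$ are constant. If $\beta>1$, then $\kappa>\ell$ and Theorem \ref{fast} applies. Let $\beta\le1$. Inequality \eqref{E1} still holds, and its last term vanishes. So $x$ and $w$ are bounded and $\|w\|^2$ is integrable. Since $\dot x=\sqrt\epsilon\,x'$ and $kBx=\epsilon(w-x'-kx)$, it is enough to prove
\begin{equation}\label{goal}
\|x'(\tau)\|\le Ce^{(\ell-m/2)\tau}.
\end{equation}

Suppose first that $\beta=1$, that is, $\kappa=\ell$. By \eqref{V},
\[
\big(\tfrac12\|x'\|^2-k\ell\|x\|^2\big)'\le-\gamma\langle w,x'\rangle .
\]
If $n\ne0$, then $n\langle w,x'\rangle=-\frac12(\|w\|^2)'-b\|w\|^2$. If $n=0$, then $w$ decays exponentially and $\langle w,x'\rangle=\langle w,x\rangle'+b\langle w,x\rangle$. In both cases $\int_0^\tau\langle w,x'\rangle$ is bounded. Hence $x'$ is bounded, which is \eqref{goal}.

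Suppose now that $\beta<1$, that is, $m<2\ell$. The function $f=w+nx$ and its derivative $f'=-bw$ are bounded, and $x$ solves
\begin{equation}\label{z}
z'+mz+kBz/\epsilon=f .
\end{equation}
Every solution of \eqref{z} satisfies $z''=(2\ell-m)z'-k(Bz)'/\epsilon+f'-2\ell(f-mz)$. Taking the inner product with $z'$ and integrating gives
\begin{equation}\label{grow}
\|z'(s_2)\|\le e^{(2\ell-m)(s_2-s_1)}\big(\|z'(s_1)\|+C\big)\qquad(s_1\le s_2),
\end{equation}
where $C$ depends on $z$ only through a bound for $\|z\|$.

Fix $\tau\ge2$, and let $z$ solve \eqref{z} on $[\tau/2,\tau]$ with $z(\tau/2)=x^*$. The constants below are independent of $\tau$. By cocoercivity,
\[
\tfrac12\big(\|x-z\|^2\big)'+m\|x-z\|^2+\frac{k\sigma}{\epsilon}\|Bx-Bz\|^2\le0 .
\]
Consequently $\|x(s)-z(s)\|\le Ce^{-m(s-\tau/2)}$ on $[\tau/2,\tau]$, and
\[
\int_{\tau-1}^\tau\frac{\|Bx-Bz\|^2}{\epsilon}\le Ce^{-m\tau}.
\]
So $\|Bx-Bz\|/\epsilon\le Ce^{(\ell-m/2)\tau}$ at some point $s\in[\tau-1,\tau]$. Also $\|z\|\le C$, and $\|z'(\tau/2)\|\le C$ because $Bx^*=0$. Thus \eqref{grow} gives $\|z'(s)\|\le Ce^{(\ell-m/2)\tau}$. Subtracting the equations \eqref{z} for $x$ and $z$, we get the same bound for $\|x'(s)\|$. Finally, \eqref{grow} for $x$ on $[s,\tau]$ yields \eqref{goal}.
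\end{proof}

\begin{remark}
Part (i) gives the orders $t^{q-2}$, $t^{-2}$ and $t^{-q-2}$ for $\|x-x_\epsilon\|^2$, $\|\dot x\|^2$ and $\|\A_\eta x+\epsilon x_\epsilon\|^2$. In \cite[Theorem 5.1]{THF}, where $q<1$, the exponent is $\max\{q/2-1,\,2q-2\}$ for the first quantity, and $q-2$ or $-q/2-1$ for the other two. All three are strictly improved. On the threshold $\delta=\gamma-1/\gamma$ with $q<2$, we prove convergence but claim no rate.
\end{remark}

\section{Examples}\label{S6}

The first two examples complete the proof of Theorem \ref{main}; they use only Sections \ref{S2} and \ref{S3}. The last two concern the optimality of Theorem \ref{rates}. By Theorem \ref{exist}, a solution constructed for large times always extends to a trajectory.

\begin{example}\label{plane}
\emph{Let $\epsilon$ be as in $(H)$, with $\theta\to0$, and let $\kappa<0$. There are an operator on $\R^2$ whose only zero is $0$ and a trajectory with $\|x(t)\|\to+\infty$.}

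Identify $\R^2$ with $\mathbb C$. Let $\alpha\in(0,1/2)$ be small, take $\lambda$ with $|\lambda|=1$ and $\re\lambda=2\alpha$, and set
\[
Bx=\frac{\alpha\lambda}{\sigma}\max\{1,|x|\}^{-\alpha}x .
\]
Off the unit circle, the differential of $B$ has the form $J=j\lambda(Id-\alpha\Pi)$, where $0<j\le\alpha/\sigma$ and $\Pi$ is an orthogonal projection, possibly zero. Hence $\langle Jv,v\rangle\ge j\alpha|v|^2\ge\sigma|Jv|^2$. Integration along segments and Jensen's inequality show that $B$ is $\sigma$-cocoercive.

Write $n_0=\delta-\gamma$. For a solution of \eqref{S} with $|x|>1$, define
\[
\Lambda=\frac{kBx}{\epsilon x},\qquad
r=\re\Lambda=\frac{2k\alpha^2}{\sigma\epsilon|x|^\alpha},\qquad
\zeta=\frac wx+n_0,\qquad\xi=\zeta+\frac{\gamma n_0}{\Lambda}.
\]
Then $\Lambda=r\lambda/(2\alpha)$, and \eqref{S} gives $x'/x=\zeta-\kappa-\Lambda$ and
\[
\zeta'=-b(\zeta-n_0)-(\theta+\zeta)(\zeta-\kappa-\Lambda),\qquad
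\frac{r'}{r}=2\theta+\alpha(r+\kappa-\re\zeta).
\]
Let $a=\min\{\gamma,|\kappa|\}/8$ and $Q=\{(\xi,r):|\xi|\le a,\ |r+\kappa|\le3a\}$. On $Q$ we have $|\Lambda|\asymp1/\alpha$ and $\zeta=\xi+O(\alpha)$. Since $\gamma n_0+\Lambda\zeta=\Lambda\xi$ and $\Lambda'/\Lambda=r'/r$, we find on $Q$ that
\[
\xi'=(\Lambda+\kappa-\gamma-\xi)\xi+O(\alpha+\theta/\alpha),\qquad
\frac{r'}{\alpha r}=r+\kappa-\re\xi+O(\alpha+\theta/\alpha),
\]
with constants independent of $\alpha$. Moreover, $\re(\Lambda+\kappa-\gamma-\xi)\le-\gamma/2$ on $Q$. We can therefore fix $\alpha$ small, and then $T$ large, so that in $Q$ and for $\tau\ge T$,
\[
|x|>1,\qquad(|\xi|^2)'<0\ \text{ if }|\xi|=a,\qquad\pm r'>0\ \text{ if }r+\kappa=\pm3a .
\]

We conclude by a shooting argument in the manner of Wa\.zewski \cite{Waz}. For $s\in[-3a,3a]$, start at time $T$ with $x>0$, $\xi=0$ and $r+\kappa=s$. The solution can leave $Q$ only through one of the faces $r+\kappa=\pm3a$, and it crosses such a face transversally as soon as it reaches it. By continuous dependence, the values of $s$ for which the first exit is through a given face form a relatively open set. These two sets are disjoint and contain $3a$ and $-3a$, respectively. By connectedness, some solution stays in $Q$ forever. Along it $r\asymp1$, and so $|x|\asymp\epsilon^{-1/\alpha}\to+\infty$.
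\end{example}

\begin{example}\label{helix}
\emph{Let $\epsilon$ be as in $(H)$ and of class $\mathcal C^2$. Suppose that $\theta\to\ell\in(0,+\infty)$, that $b\ge0$ eventually, and that $\theta'$ and $m^+$ are integrable. There are an operator on $L^2(\R)$ with $x^*=0$ and a trajectory with $\|x(t)\|\to1$.}

We prescribe the trajectory and then extend the operator from it. This strategy goes back to Genel and Lindenstrauss \cite{GL}. Bauschke and Tung \cite{BT} used it for firmly nonexpansive iterations along a curve of unit vectors.

\emph{Step 1: the curve.} Let $g_0\ge0$ be smooth, even, nonincreasing on $[0,+\infty)$, supported in $[-1/2,1/2]$ and of norm one in $L^2(\R)$. Put $e(\phi)=g_0(\cdot-\phi)$ and $e_1=de/d\phi$. Then $\langle e(\phi),e(\psi)\rangle=R(\phi-\psi)$, where $R$ is smooth and even, and vanishes outside $(-1,1)$. It is nonincreasing on $[0,+\infty)$, since $g_0$ is a superposition of indicators of centred intervals. Also $1-R(d)=\frac12\|e(d)-e(0)\|^2\ge\mu d^2$ for $0\le d\le1$.

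Let $\nu=\ell/4$, $\omega(\tau)=e^{\nu\tau}$ and $\phi=\omega/\nu$, so that $\phi'=\omega$. Set
\[
h(\tau)=e^{-\nu\tau}+\int_0^\infty e^{-\nu|\tau-s|}\big(|\theta'(s)|+m^+(s)\big)\,ds .
\]
Then $h$ is integrable, $h\to0$, $|h'|\le\nu h$ and $h\omega\ge1$. Since $m^+(\tau)\le\int_\tau^{\tau+1}(m^++|\theta'|)$,
\begin{equation}\label{hmaj}
m^+(\tau)+\int_{\tau-1}^{\tau+1}|\theta'|\le Ch(\tau)\qquad(\tau\ge1).
\end{equation}
Let $K\ge1$ be a large constant and $r(\tau)=\exp(K\int_\tau^\infty h)$. Take $T\ge1$ such that $b\ge0$, $\theta\ge2\nu$, $Kh\le1$ and $r\le2$ on $[T,+\infty)$. There $\epsilon\omega$ decreases, and $\epsilon\omega^2/h\le\epsilon\omega^3\to0$. The constants $C,\mu$ below depend on neither $K$ nor $T$. For $\tau\ge T$ define
\[
x=r\,e(\phi),\qquad f(\tau)=\int_T^\tau e^{-\int_u^\tau b}\,(bn+\theta')(u)\,x(u)\,du,\qquad w=f-nx .
\]
Then $w'=-bw-nx'$, $\|f\|+\|w\|\le C$ and $\|x'\|\le C\omega$. The pair $(x,w)$ solves \eqref{S} provided that $Bx(\tau)=\gamma V(\tau)$, where
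\[
V=\epsilon(w-x'-kx)=\epsilon\big(f+(Kh-m)x-r\omega\,e_1(\phi)\big).
\]
The product $\langle x(u),x(s)\rangle$ vanishes unless $u$ lies in a subinterval of $[s-1,s+1]$ of length at most $C/\omega(s)$. By \eqref{hmaj},
\begin{equation}\label{fx}
|\langle f(\tau),x(s)\rangle|\le Ch(s)\qquad(s,\tau\ge T).
\end{equation}
Since $e_1(\phi)\perp e(\phi)$, it follows that
\begin{equation}\label{origin}
\langle V,x\rangle\ge(K-C)\epsilon h,\qquad\|V\|\le C\epsilon\omega .
\end{equation}

\emph{Step 2: two points of the curve.} Let $T\le s<\tau$ and $d=\phi(\tau)-\phi(s)$, and let $\Delta$ denote increments from $s$ to $\tau$. We claim that, if $K$ is large enough,
\begin{equation}\label{pair}
\langle\Delta V,\Delta x\rangle\ge\epsilon(s)h(s)\min\{1,d\}^2,\qquad
\|\Delta V\|\le C\epsilon(s)\omega(s)\min\{1,d\}.
\end{equation}
If $d\ge1$, then $\langle V(s),x(\tau)\rangle=0$ and $\langle V(\tau),x(s)\rangle=\epsilon(\tau)\langle f(\tau),x(s)\rangle$. So \eqref{pair} follows from \eqref{fx} and \eqref{origin}.

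Let $d<1$. Then $\tau-s<1$, so $h\asymp h(s)$ on $[s,\tau]$. Moreover $\mu d\le\|\Delta x\|\le Cd$. On $[s,\tau]$ write $V=V_1+V_2+V_3$, where
\[
V_1=-\epsilon\omega r\,e_1(\phi),\qquad V_2=Px,\quad P=\epsilon\big(Kh-m(s)\big),\qquad V_3=\epsilon\big(w+n(s)x\big).
\]
First,
\[
\langle\Delta V_1,\Delta x\rangle=r(s)r(\tau)\,\Delta(\epsilon\omega)\,R'(d)\ge0,
\]
where $R'$ is the derivative of $R$. Next, \eqref{hmaj} gives $P\ge K\epsilon h/2$ for large $K$, and hence $P'\le K\epsilon h(\nu-\theta)\le0$. As $r$ also decreases, \eqref{id} yields
\[
\langle\Delta V_2,\Delta x\rangle\ge\tfrac12P(s)\|\Delta x\|^2\ge\mu K\epsilon(s)h(s)d^2 .
\]
Finally, $V_3'=-2\theta V_3-\epsilon\big(bw+(\theta-\theta(s))x'\big)$. By \eqref{hmaj} and $h(s)\omega\ge1$, we have $\|V_3'\|\le C\epsilon(s)h(s)\omega$. Hence $\|\Delta V_3\|\le C\epsilon(s)h(s)d$. These three estimates give the first inequality in \eqref{pair} for large $K$. The second follows from the bound on $\Delta V_3$ and from $\|V_1'\|+\|V_2'\|\le C\epsilon(s)\omega(s)\omega$.

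\emph{Step 3: the operator.} Fix $K$ large enough for \eqref{pair} and for $K-C\ge1$ in \eqref{origin}. Since $\epsilon\omega^2/h\to0$, we can increase $T$ so that
\[
\langle\Delta V,\Delta x\rangle\ge\sigma\gamma\|\Delta V\|^2,\qquad\langle V,x\rangle\ge\sigma\gamma\|V\|^2 .
\]
Then $B0=0$ and $Bx(\tau)=\gamma V(\tau)$ define a $\sigma$-cocoercive map on $\{0\}\cup x([T,+\infty))$. Equivalently, $Id-2\sigma B$ is nonexpansive on this set. By the Kirszbraun--Valentine theorem \cite{Val}, a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. So $B$ extends to a $\sigma$-cocoercive map on $L^2(\R)$. For this map $x^*=0$, while $\|x\|=r\to1$.
\end{example}

\begin{example}\label{stairs}
\emph{None of the three $O$-estimates in Theorem \ref{rates}(i) can be replaced by an $o$-estimate, even for $\HH=\R$.}

For $j\ge1$ let $I_j=[1-2\cdot4^{-j},1-4^{-j}]$. Choose a decreasing sequence $\epsilon_j>0$ with $2\sigma\epsilon_j\le4^{-j}$ and $\epsilon_j^{1/q-1/2}=o(4^{-j})$. Let $B$ be the continuous function equal to $-\epsilon_j$ on $I_j$, affine between consecutive intervals, constant on $(-\infty,1/2]$ and zero on $[1,+\infty)$. It is nondecreasing and $\sigma^{-1}$-Lipschitz, hence $\sigma$-cocoercive.

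For large $j$, let $J_j$ be the $\tau$-interval on which $x_\epsilon=\epsilon_j/\epsilon$ runs through the middle half of $I_j$. On $J_j$ we have $\theta\asymp\epsilon_j^{1/q-1/2}=o(4^{-j})$. Since $x_\epsilon'=2\theta x_\epsilon$ there, $\int_{J_j}\theta\asymp4^{-j}$. Along any trajectory, $x-x_\epsilon$, $x'$ and $w$ are $O(\theta)$ by Theorem \ref{rates}(i). So $x\in I_j$ on $J_j$, and hence $W=x-x_\epsilon$ there. Using $w'=-(\delta-\theta)x'-kbW$, we obtain
\[
\int_{J_j}x'=\tfrac12\,4^{-j}+o(4^{-j}),\qquad
k\int_{J_j}bW=-\tfrac\delta2\,4^{-j}+o(4^{-j}).
\]
Therefore none of $x-x_\epsilon$, $x'$ and $W$ is $o(\theta)$.
\end{example}

\begin{example}\label{affine}
\emph{In Theorem \ref{rates}(ii), let $0<\beta\le1$ and $\beta_1>\beta$. There are an affine operator and a trajectory with $\limsup_{t\to+\infty}t^{1+\beta_1}\|\A_\eta x(t)\|=+\infty$.}

Recall that $\theta\equiv\ell$ and $m=2\ell\beta$. Define $\Phi(z)=\sum_{i\ge0}a_iz^i$ by $a_0=1$ and
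\begin{equation}\label{rec}
\frac{a_i}{a_{i-1}}=\frac{2\ell(2\ell i+b)}{(2\ell i)^2+2\ell i(m+b)+kb}=\frac1i\Big(1-\frac\beta i+O(i^{-2})\Big).
\end{equation}
Then $a_i\asymp(i+1)^{-\beta}/i!$, so $|\Phi(z)|\le Ce^{|z|}$. Jensen's inequality for the Poisson weights gives $\Phi(s)\ge\mu e^s(1+s)^{-\beta}$ for $s\ge0$.

Put $a=k\sigma/(2\ell)$ and $\Psi(z)=e^{-z}(z+a+1)^{\beta_1}\Phi(z)$. On the positive real axis $\Psi$ is unbounded and grows at most polynomially. By Lemma \ref{PL}, it is unbounded on the line $\re z=-a$. Choose points $z_j$ on this line with $|z_j|\to+\infty$ and $|z_j|^{\beta_1}|\Phi(z_j)|\ge j^2$, and set
\[
\epsilon_j=(2\ell\gamma|z_j|)^{-2},\qquad\lambda_j=-2\ell\gamma\epsilon_jz_j .
\]
Then $|\lambda_j|^2=\epsilon_j$ and $\re\lambda_j=\sigma|\lambda_j|^2$. Regard the square summable complex sequences as a real Hilbert space. On it, $(Bx)^{(j)}=\lambda_j(x^{(j)}-1/j)$ defines a $\sigma$-cocoercive map with zero $(1/j)_{j\ge1}$. Since $(\lambda_j)$ is bounded,
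\[
x^{(j)}=\frac1j\Big(1-\Phi\Big(-\frac{k\lambda_j}{2\ell\epsilon}\Big)\Big)
\]
defines a smooth curve in this space. The argument $z$ of $\Phi$ satisfies $z'=2\ell z$, and the $j$th coordinate of $v=kBx/\epsilon$ is $2\ell z\Phi(z)/j$. Comparing powers of $z$ and using \eqref{rec}, we see that $x$ solves \eqref{second}. For large $j$, let $t_j$ be the time at which $\epsilon(t_j)=\epsilon_j$. Then $t_j\asymp|z_j|$, and
\[
\|Bx(t_j)\|\ge\frac{\sqrt{\epsilon_j}}{j}|\Phi(z_j)|\ge\mu\,j\,t_j^{-1-\beta_1}.
\]
\end{example}

\end{document}
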